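# The inverse temperature needed by Gibbs measures with bounded losses can grow with the sample size

Claude

*Autonomous unpublished manuscript*

## Abstract

We exhibit an estimation problem in which a larger sample forces a larger inverse temperature, whichever prior and $[0,1]$-valued loss are used. The problem is to find the one unbiased coordinate of a random vector in $\{\pm1\}^d$ whose other coordinates have bias at least a fixed $\delta\le 1/2$. The loss may use auxiliary random bits. For large $d$ and $n\gtrsim\log d$, the least inverse temperature at which one Gibbs sample solves this problem is of order $\min\{\sqrt{n\log d},\,d\log d\}$. The concentration bound of Ramsay et al. (2025) certifies nothing below order $d\log d$ here, so for small $n$ it can be improved exponentially. The improvement comes from a loss that overfits on purpose, built from two random energy models. For $\log d\ll n\ll d^2\log d$, the threshold is $(1+O(\delta)+o(1))\sqrt{32n\log d}/\delta$, and this loss attains it. For independent coordinates of bias exactly $\delta$, no random bits are needed, and the growth stops at $d^{2/3}$ up to logarithmic factors.

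## 1 Introduction

A common way to turn a loss function into an estimator is to draw one sample from the Gibbs measure $\exp(-\beta\widehat R_n)\,d\pi$, suitably normalized, where $\widehat R_n$ is the empirical risk and $\pi$ is a prior. For a bounded loss there are good reasons to keep the inverse temperature $\beta$ small. It controls both the generalization gap (Lever et al., 2013; Maurer, 2024) and the loss of privacy (McSherry & Talwar, 2007).

Much is known about which values of $\beta$ suffice, see, e.g., Catoni (2007) and Syring & Martin (2023). Closest to our work, Ramsay et al. (2025), extending Ramsay et al. (2024), give one threshold for $n$ and a separate threshold for $\beta$, beyond which the sample is close to a minimizer of the population risk. They treat the fluctuations of $\widehat R_n$ as an error, so their threshold for $\beta$ involves only the population risk and the prior. They complement it with a lower bound based on prior mass, which is also free of $n$. This suggests the following question.

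> If the loss and the prior are chosen as well as possible, can the fluctuations of the empirical risk lower the inverse temperature that is needed, and by how much?

We answer it for the problem of finding an unbiased coordinate among $d$ candidates. Equivalently, this is the problem of solving an estimating equation with a $\pm1$-valued moment function over $d$ parameter values. The optimal $\beta$ is of order $\log d$ when $n$ is of order $\log d$, which matches the prior mass bound. It then grows like $\sqrt n$ until it reaches order $d\log d$. In particular, at a fixed temperature in this range, enough additional data make every Gibbs measure with a $[0,1]$-valued loss fail.

Several earlier ideas are related. Particular learners can get worse with more data (Loog et al., 2019), and private posterior sampling can lose a constant factor of efficiency in regular models (Foulds et al., 2016; Awan et al., 2019). Our lower bounds hold for all bounded losses and priors at once, and to our knowledge the growth of the optimal $\beta$ with $n$ is new. The bound for the population risk quantifies the fact that the distributions sharing a risk minimizer form a convex set (Osband, 1985; Frongillo & Kash, 2021). The construction uses the random energy model of Derrida (1981). It is a case of selection by fluctuations, which physicists call order by disorder (Villain et al., 1980), and it resembles the bias of tree importance scores toward balanced predictors (Boulesteix et al., 2012).

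Section 2 states the main results and Section 3 describes the loss. Section 4 treats a mixture model with independent features. Proofs are in Section 5 and the appendix.

## 2 The optimal inverse temperature

Fix $\delta\in(0,1/2]$. We observe $n$ i.i.d. copies of $X\sim\mu$ on $\{\pm1\}^d$, and we write $v_j=\mathbb E_\mu X_j$. Let $\mathcal P$ be the set of laws satisfying the following condition.

**Condition 1.** There is an index $j(\mu)$ with $v_{j(\mu)}=0$, and $|v_j|\ge\delta$ for all $j\ne j(\mu)$.

The goal is to find $j(\mu)$. A *procedure* consists of a probability space $(\Theta,\pi)$, an integer $k\ge0$, a measurable loss $\ell$, and a measurable *label* $J:\Theta\to[d]$. Each observation is paired with an independent uniform $U\in\{0,1\}^k$, and the loss is evaluated at $W=(X,U)$. Taking $k=0$ gives ordinary losses. Since scaling $\ell$ is the same as scaling $\beta$, we always impose a normalization.

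**Condition 2.** The loss $\ell(\theta,w)$ takes values in $[0,1]$.

Put $\widehat R_n(\theta)=n^{-1}\sum_i\ell(\theta,W^{(i)})$ and $R(\theta)=\mathbb E\ell(\theta,W)$. The empirical and population Gibbs measures are
$$d\widehat\nu\propto e^{-\beta\widehat R_n}d\pi,\qquad d\nu\propto e^{-\beta R}d\pi .$$
Let $\tilde\theta_n\sim\widehat\nu$. The procedure *succeeds* at $(n,\beta)$ if $\Pr(J(\tilde\theta_n)=j(\mu))\ge2/3$ for every $\mu\in\mathcal P$. Define $\beta^*(n)$ as the infimum of the $\beta$ at which some procedure succeeds. The procedure may depend on $n,\beta,d$ and $\delta$, and $\Theta$ may carry any auxiliary parameters.

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\delta$ unless we say otherwise.

**Theorem 2.1.** *(i) For every procedure and all $n\ge1$ and $\beta>0$, there is a $\mu\in\mathcal P$ with*
$$\Pr\big(J(\tilde\theta_n)=j(\mu)\big)\le\frac1d\exp\Big(\frac{\beta^2}{2n}+\frac{\beta}{d\log(1/\delta)}\Big).\tag{2.1}$$

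*(ii) For $d\ge C$ there is a single procedure, depending only on $d$ and $\delta$, that succeeds whenever $n\ge C\log d$ and $\beta\ge C\min\{\sqrt{n\log d},d\log d\}$. Its prior is uniform on a finite set, and every minimizer of its population risk has label $j(\mu)$.*

*Consequently, for $d\ge C$ and $n\ge C\log d$,*
$$\beta^*(n)\asymp\min\big\{\sqrt{n\log d},\ d\log d\big\}.$$

The first term in the exponent of (2.1) bounds the contribution of the fluctuations, and the second bounds that of the population risk. To see the effect of more data, fix $\beta\le(d\log d)/6$. The procedure in (ii) succeeds when $C\log d\le n\le c\beta^2/\log d$. Once $n\ge2\beta^2/\log d$, every procedure has success probability at most $d^{-1/2}$ for some $\mu$.

In the range where $\beta^*$ grows, we can also locate the constant. Define
$$A(t)=\frac{\sqrt{1+t}+\sqrt{1-t}}2,\qquad b_-=\frac8{1-A(\delta)^2},\qquad b_+=\frac{4\sqrt{1+\delta}}{(1-\delta)(1-A(\delta))}.$$
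Here $A(t)$ is the Hellinger affinity between a fair sign and a sign with mean $t$.

**Theorem 2.2.** *Fix $\delta$, and let $d\to\infty$ with $n/\log d\to\infty$ and $n/(d^2\log d)\to0$. Then*
$$b_-\le\liminf\frac{\beta^*(n)^2}{n\log d}\le\limsup\frac{\beta^*(n)^2}{n\log d}\le b_+ .$$

Since $A(\delta)=1-\delta^2/8+O(\delta^4)$, both constants equal $32\delta^{-2}(1+O(\delta))$. The constant is therefore sharp as $\delta\to0$. We do not determine it for fixed $\delta$.

*Remark* 2.3 (Distance to the minimizers). In (ii), put distance $1$ between distinct parameters with the same label, and distance $2$ between parameters with different labels. Success then means that $\tilde\theta_n$ is within distance $1$ of a population minimizer, which is the criterion of Ramsay et al. (2025). Their three conditions hold because $\Theta$ is finite and $\ell$ is bounded. The prior mass argument of their Remark 6.2 gives $\beta^*(n)\gtrsim\log d$. This is sharp for $n\asymp\log d$, and too small by a factor of order $d$ for $n\gtrsim d^2\log d$.

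*Remark* 2.4 (What the population risk can certify). Let $B_t$ be the $t$-neighborhood of the population minimizers. The bound of Ramsay et al. (2025, Theorem 2.1) contains the term $\exp(-\beta\alpha(t)/2-I(t)/2+\psi_\pi(\beta))$. Here $\alpha(t)$ is the least excess risk outside $B_t$, and
$$I(t)=-\log\pi(B_t^c),\qquad \psi_\pi(\beta)=\inf_{r>0}\,[\beta r\operatorname{Lip}(R)-\log\pi(B_r)].$$
Bounding the numerator and denominator of $\nu(B_t^c)$ separately gives $\nu(B_t^c)\le e^{-\beta\alpha(t)-I(t)+\psi_\pi(\beta)}$. So whenever their bound certifies success, a sample from $\nu$ succeeds too. By (5.4) below, this requires $\beta\gtrsim d\log d$ for every loss, prior and metric. Theorem 2.1 lowers this to order $\log d$ for small $n$. It also shows that no threshold valid for all large $n$ can be of smaller order than $d\log d$.

*Remark* 2.5 (Private selection). The usual calibration for $\varepsilon$-differential privacy is $\beta=n\varepsilon/2$. With this calibration and $\varepsilon\le1$, Theorem 2.1 shows that the best procedure has sample complexity of order
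$$\min\{\varepsilon^{-2}\log d,\ \varepsilon^{-1}d\log d\}.$$
The exponential mechanism with the score $-|\bar X_j|$, which is not an empirical risk, needs only $O(\varepsilon^{-1}\log d)$ observations.

## 3 A loss built from two random energy models

Let $\chi_a(u)=(-1)^{a\cdot u}$. A parameter is a triple $\theta=(z,a_+,a_-)$. The vector $z\in\{-1,0,1\}^d$ has exactly one zero, whose position is the label $j=J(\theta)$. The vectors $a_\pm$ range over the $K=2^k-1$ nonzero elements of $\{0,1\}^k$. Take $\pi$ uniform and, for $\tau\in[0,1)$, set
$$\ell_\tau(\theta,(x,u))=(1-\tau)\frac{1-\chi_{a_{x_j}}(u)}2+\tau\,\frac{1-\langle z,x\rangle/d}2 .\tag{3.1}$$
The first term splits the sample into two cells according to $x_j$, and fits a parity to the random bits in each cell. Its expectation does not depend on $\theta$. Thus $R(\theta)=1/2-\tau\langle z,v\rangle/(2d)$, and for $\tau>0$ every minimizer has $z=\operatorname{sign}(v)$.

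Put $h=(1-\tau)\beta/(2n)$ and, for $\sigma=\pm1$,
$$S_{j\sigma}(a)=\sum_{i:\,X_j^{(i)}=\sigma}\chi_a(U^{(i)}),\qquad Y_{j\sigma}=\frac1h\log\sum_{a\ne0}e^{hS_{j\sigma}(a)},\qquad Y_j=Y_{j+}+Y_{j-}.$$
Summing over the parameters with label $j$ gives
$$\widehat\nu(J=j)\propto\frac{e^{hY_j}}{\cosh(\tau\beta\bar X_j/2d)},\qquad \nu(J=j)\propto\frac1{\cosh(\tau\beta v_j/2d)}.\tag{3.2}$$

The idea is that a cell with $m$ observations is a random energy model with $K$ pairwise independent energies. Below its freezing temperature, $Y_{j\sigma}$ is close to $\sqrt{2m\log K}$, which is concave in $m$. Hence $Y_j$ is close to $2A(\bar X_j)\sqrt{n\log K}$, and the most balanced split overfits best. Freezing requires $h\gtrsim\sqrt{(\log K)/n}$, that is, $\beta\gtrsim\sqrt{n\log K}$.

**Theorem 3.1.** *Let $b>b_+$. There are $C=C(\delta,b)$ and $k=k(d,\delta,b)\le C\log d$ such that, for all $d\ge C$, $\tau\in[0,1)$ and $\mu\in\mathcal P$, the loss (3.1) gives $J(\tilde\theta_n)=j(\mu)$ with probability at least $9/10$, provided that*
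$$n\ge C\log d,\qquad(1-\tau)\beta\ge\sqrt{bn\log d}.$$

The upper bound in Theorem 2.2 is the case $\tau=0$, in which the population risk is constant.

## 4 A two component mixture with independent features

Suppose that we observe a uniform class label $Y\in\{\pm1\}$ and the features $YX$, where $X$ is independent of $Y$. This is a binary version of the mixture model in Ramsay et al. (2025, Section 3), and $j(\mu)$ indexes the one feature that is independent of the class. The observation is equivalent to $X$ together with one random bit, so the results above apply.

The hard distributions behind Theorem 2.1 have dependent coordinates, and the loss (3.1) is randomized. Neither is needed for $\beta^*$ to grow. Let $\mathcal P_{\rm ind}\subset\mathcal P$ consist of the product laws with $|v_j|=\delta$ for all $j\neq j(\mu)$. Define $\beta^*_{\rm ind}(n)$ by requiring success only on $\mathcal P_{\rm ind}$.

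**Theorem 4.1.** *For $d\ge C$ and $n\ge C\log d$,*
$$\min\big\{\sqrt{n\log d},\,(d\log d)^{2/3}\big\}\lesssim\beta^*_{\rm ind}(n)\lesssim\min\big\{\sqrt{n\log d},\,d^{2/3}(\log d)^{4/3}\big\}.$$
*The lower bound allows any $k$. The upper bound is achieved with $k=0$.*

The two bounds match for $n\le d^{4/3}$. For larger $n$ they differ by a factor of at most $(\log d)^{2/3}$.

## 5 Technical details

Write $\Theta_j=J^{-1}(j)$. The first lemma is essentially contained in Maurer (2024).

**Lemma 5.1.** *For measurable $E\subseteq\Theta$, we have $\mathbb E\widehat\nu(E)\le e^{\beta^2/2n}\nu(E)$.*

*Proof.* Let $\Delta=\widehat R_n-R$. By Jensen's inequality,
$$\frac{d\widehat\nu}{d\nu}=\frac{e^{-\beta\Delta}}{\nu(e^{-\beta\Delta})}\le e^{-\beta(\Delta-\nu(\Delta))}.$$
For fixed $\theta$, the variable $\Delta(\theta)-\nu(\Delta)$ is an average of $n$ independent centered variables, each lying in an interval of length $2$. Apply Hoeffding's lemma and integrate over $E$. $\square$

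We next define the hard distributions. Let $Q_v$ be the product law on $\{\pm1\}^d$ with mean $v$. For $z\in\{-1,0,1\}^d$ and $0<\kappa\le\log(1/\delta)$, put
$$\mu_z=\frac1\kappa\int_\delta^{\delta e^\kappa}Q_{\rho z}\,\frac{d\rho}\rho .$$
For $\kappa=0$, put $\mu_z=Q_{\delta z}$. Let $R_z$ and $\nu_z$ be the population risk and population Gibbs measure under $\mu_z$.

For $s\in\{\pm1\}^d$, let $s^j$, $s^{j+}$ and $s^{j-}$ be $s$ with its $j$th entry set to $0$, $1$ and $-1$. Then $\mu_{s^j}\in\mathcal P$ and $j(\mu_{s^j})=j$. Since $Q_v$ is affine in each $v_j$,
$$R_{s^j}=\tfrac12(R_{s^{j+}}+R_{s^{j-}}),\qquad\sum_j(Q_{\rho s}-Q_{\rho s^j})=\rho\,\partial_\rho Q_{\rho s}.\tag{5.1}$$
Define $D_s(\theta)=\sum_j(R_{s^j}(\theta)-R_s(\theta))$. For $\kappa>0$, integrating the second identity gives $\sum_j(\mu_s-\mu_{s^j})=(Q_{\delta e^\kappa s}-Q_{\delta s})/\kappa$. Hence
$$|D_s(\theta)|\le1/\kappa\quad\text{for all }s,\theta.\tag{5.2}$$
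We write $\mathbb E_s$ and $\mathbb E_j$ for uniform averages over $s$ and $j$.

**Lemma 5.2.** *For every procedure and $0\le\kappa\le\log(1/\delta)$,*
$$\mathbb E_s\mathbb E_j\log\nu_{s^j}(\Theta_j)\le-\log d+\frac\beta d\,\mathbb E_s\nu_s(D_s).\tag{5.3}$$

*Proof.* We may assume that every $\pi(\Theta_j)$ is positive. Let $Z_z(E)=\int_Ee^{-\beta R_z}d\pi$. By (5.1) and Cauchy–Schwarz, $Z_{s^j}(\Theta_j)^2\le Z_{s^{j+}}(\Theta_j)Z_{s^{j-}}(\Theta_j)$. Take logarithms and average. Since the $\Theta_j$ partition $\Theta$, concavity of the logarithm gives
$$\mathbb E_s\mathbb E_j\log Z_{s^j}(\Theta_j)\le\mathbb E_s\mathbb E_j\log Z_s(\Theta_j)\le\mathbb E_s\log Z_s(\Theta)-\log d.$$
Jensen's inequality also gives $\log Z_{s^j}(\Theta)\ge\log Z_s(\Theta)-\beta\nu_s(R_{s^j}-R_s)$. Average this and subtract. $\square$

*Proof of Theorem 2.1.* Take $\kappa=\log(1/\delta)$. By (5.2) and (5.3), some pair $(s,j)$ satisfies
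$$\nu_{s^j}(\Theta_j)\le\frac1d\exp\Big(\frac\beta{d\log(1/\delta)}\Big).\tag{5.4}$$
Lemma 5.1 now gives (i).

For (ii), use (3.1) with $\tau=1/2$, and take $k$ from Theorem 3.1 with $b=2b_+$. That theorem covers $\beta\ge2\sqrt{bn\log d}$. For smaller $\beta$ we have $e^{\beta^2/2n}\le d^{2b}$. Lemma 5.1 and (3.2) then bound the failure probability by $2d^{2b+1}e^{-\beta\delta/4d}$, which is below $1/3$ when $\beta\ge Cd\log d$. $\square$

For Theorem 2.2 we repeat the argument of Lemma 5.2 with the fluctuations included. In the next three lemmas, $\Theta$ is finite, $\pi$ is positive, and each $\Theta_j$ is nonempty. We take $\kappa>0$ with $\delta_1:=\delta e^\kappa\le3/4$, and we put $N=\beta^2/n$ and $\bar\ell=\ell-1/2$.

Let $P_z$ be the law of $W$ when $X\sim\mu_z$, and let $(g_w)$ be independent standard Gaussians. For nonempty $E\subseteq\Theta$, define
$$G_z(\theta)=\sqrt N\sum_w\sqrt{P_z(w)}\,\bar\ell(\theta,w)g_w,\qquad\Phi_E(H)=\log\sum_{\theta\in E}\pi(\theta)e^{H(\theta)},$$
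and set $F_E(z)=\mathbb E\Phi_E(G_z-\beta R_z)$. Note that $\operatorname{Var}G_z(\theta)\le N/4$.

The first step is a standard universality estimate, cf. Carmona & Hu (2006).

**Lemma 5.3.** *If $\beta\le n$ and the data have law $P_z$, then*
$$|\mathbb E\Phi_E(-\beta\widehat R_n)-F_E(z)|\le CN\beta/n+\sqrt N .$$

*Proof.* Write $-\beta\widehat R_n=-\beta R_z+(\beta/n)\sum_iV_i$, where $V_i=R_z-\ell(\cdot,W^{(i)})$. Replace the $V_i$ one at a time by independent centered Gaussian vectors with the same covariance.

For fixed $H$, let $\langle\cdot\rangle$ be the average over $E$ with weights proportional to $\pi e^H$. The third derivative of $t\mapsto\Phi_E(H+tV)$ is a third central moment, so its absolute value is at most
$$8\frac{\langle|V|^3e^{tV}\rangle}{\langle e^{tV}\rangle}\le8\big\langle|V|^3e^{t(V-\langle V\rangle)}\big\rangle .$$
For $0\le t\le1$, the expectation of the right side is bounded by an absolute constant, both for $V_i$ and for its replacement. By Taylor's formula, the replacements cost at most $Cn(\beta/n)^3=CN\beta/n$ in total.

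Adding $\sqrt N(R_z-1/2)g$ to the resulting centered field, with $g$ an independent standard Gaussian, produces a field with the law of $G_z$. This changes $\Phi_E$ by at most $\sqrt N|g|/2$. $\square$

The second step limits what label $j$ gains when coordinate $j$ is unbiased.

**Lemma 5.4.** *We have*
$$\mathbb E_s\mathbb E_jF_{\Theta_j}(s^j)\le\mathbb E_sF_\Theta(s)-\log d+\frac N8\big(1-A(\delta_1)^2\big).$$

*Proof.* Since $Q_{\rho s^{j\pm}}(x)=(1\pm\rho x_j)Q_{\rho s^j}(x)$, we can write $P_{s^{j\pm}}(w)=(1\pm t(w))P_{s^j}(w)$ with $|t(w)|\le\delta_1$. Therefore
$$\tfrac12\Big(\sqrt{P_{s^{j+}}(w)}+\sqrt{P_{s^{j-}}(w)}\Big)=A(t(w))\sqrt{P_{s^j}(w)},\qquad A(\delta_1)\le A(t(w))\le1 .$$
It follows that $G_{s^j}$ has the law of $\frac12(G_{s^{j+}}+G_{s^{j-}})+G'$, where $G'$ is an independent centered Gaussian field with variances at most $N(1-A(\delta_1)^2)/4$. Move the expectation over $G'$ inside the logarithm by Jensen's inequality. Then use (5.1) and the convexity of $\Phi_E$ to obtain
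$$F_E(s^j)\le\tfrac12\big(F_E(s^{j+})+F_E(s^{j-})\big)+\tfrac N8\big(1-A(\delta_1)^2\big).$$
Take $E=\Theta_j$, average, and use $\mathbb E_j\Phi_{\Theta_j}\le\Phi_\Theta-\log d$. $\square$

The last step shows that, on average, the total free energy hardly drops when one coordinate loses its bias. The trace norm estimate in the proof is of the kind used for quantum random access codes (Nayak, 1999; Ben-Aroya et al., 2008).

**Lemma 5.5.** *For every $s$,*
$$\mathbb E_jF_\Theta(s^j)\ge F_\Theta(s)-\frac\beta{\kappa d}-1-CN\Big(\frac{N+1}d\Big)^{1/4}.$$

*Proof.* Write $G=G_s$, $G_j=G_{s^j}$ and $r_j=\beta(R_{s^j}-R_s)$. Then
$$F_\Theta(s^j)-F_\Theta(s)=\mathbb E\log\nu_s(e^{G_j-r_j})-\mathbb E\log\nu_s(e^G).$$

We first reduce the number of parameters. Let $\nu'$ be the empirical measure of $M=\lceil e^N\rceil$ independent draws from $\nu_s$, independent of the fields. By Jensen's inequality, $\mathbb E\log\nu'(e^{G_j-r_j})\le\mathbb E\log\nu_s(e^{G_j-r_j})$. For $Z=\nu_s(e^G)$ and $Z'=\nu'(e^G)$, we have
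$$\mathbb E(Z-Z')^2\le e^{N/2}/M,\qquad \mathbb E[(Z')^{-2}]\le\mathbb E\nu'(e^{-2G})\le e^{N/2}.$$
By Cauchy–Schwarz, $\mathbb E\log(Z/Z')\le\mathbb E(|Z-Z'|/Z')\le1$.

So we may fix $\theta_1,\dots,\theta_M$ and regard $G,G_j,r_j$ as vectors in $\mathbb R^M$. It suffices to prove
$$\mathbb E_j\mathbb E\log\sum_ae^{G_j(a)-r_j(a)}-\mathbb E\log\sum_ae^{G(a)}\ge-\frac\beta{\kappa d}-CN\Big(\frac{\log 2M}d\Big)^{1/4}.\tag{5.5}$$

Let $p_a=e^{G(a)}/\sum_{a'}e^{G(a')}$ and $q_a=\mathbb Ep_a>0$. Put $\varphi(w)=(\sqrt{q_a}\,\bar\ell(\theta_a,w))_{a\le M}$, so that $\|\varphi\|\le1/2$. Let $\Gamma$ and $\Gamma_j$ be the expectations of $\varphi\varphi^\top$ under $P_s$ and $P_{s^j}$.

Only the marginal laws of $G$ and $G_j$ enter (5.5). We may therefore couple them through one standard Gaussian vector $g\in\mathbb R^M$:
$$(\sqrt{q_a}G(a))_a=\sqrt N\,\Gamma^{1/2}g,\qquad(\sqrt{q_a}G_j(a))_a=\sqrt N\,\Gamma_j^{1/2}g.$$
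For $\Delta_j=G_j-G$, Lemma A.1(a) gives
$$\sum_aq_a\operatorname{Var}\Delta_j(a)=N\|\Gamma^{1/2}-\Gamma_j^{1/2}\|_F^2\le N\|\Gamma-\Gamma_j\|_{\rm tr}.$$

By convexity, the left side of (5.5) is at least $\mathbb E_j\mathbb E\sum_ap_a(\Delta_j(a)-r_j(a))$. By (5.2), $\mathbb E_jr_j(a)\le\beta/(\kappa d)$. Gaussian integration by parts gives
$$\mathbb E[p_a\Delta_j(a)]=\sum_{a'}\operatorname{Cov}(\Delta_j(a),G(a'))\,\mathbb E[p_a(1_{a=a'}-p_{a'})],$$
whose absolute value is at most $q_a\sqrt{N\operatorname{Var}\Delta_j(a)}$. By Cauchy–Schwarz,
$$\Big|\mathbb E\sum_ap_a\Delta_j(a)\Big|\le N\|\Gamma-\Gamma_j\|_{\rm tr}^{1/2}.\tag{5.6}$$

It remains to bound the trace norms. Choose symmetric matrices $O_j$ with $\|O_j\|_{\rm op}\le1$ and $\operatorname{tr}(O_j(\Gamma-\Gamma_j))=\|\Gamma-\Gamma_j\|_{\rm tr}$. The signed measure $Q_{\rho s}-Q_{\rho s^j}$ has density $\zeta_j=\rho s_jx_j/(1+\rho s_jx_j)$ with respect to $Q_{\rho s}$. Under $Q_{\rho s}$, the $\zeta_j$ are independent, centered and bounded by $3$. Taking expectations over $\rho$, then $X\sim Q_{\rho s}$ and $U$, Lemma A.1(b) yields
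$$\sum_j\|\Gamma-\Gamma_j\|_{\rm tr}=\mathbb E\Big[\varphi^\top\Big(\sum_j\zeta_jO_j\Big)\varphi\Big]\le\frac14\mathbb E\Big\|\sum_j\zeta_jO_j\Big\|_{\rm op}\le C\sqrt{d\log2M}.$$
Averaging (5.6) over $j$ and using concavity of the square root proves (5.5). $\square$

*Proof of Theorem 2.2.* The upper bound follows from Theorem 3.1 with $\tau=0$.

Suppose that the lower bound fails. Then, along a subsequence, there are successful procedures with $N\le b\log d$ for some fixed $b<b_-$. The assumptions on $n$ give $\beta/n\to0$ and $\beta/d=o(\log d)$.

The sample space of $W$ is finite. Round $\ell$ to a sufficiently fine finite grid, merge parameters that have the same label and the same rounded loss function, and discard null classes. This makes $\Theta$ finite and keeps all success probabilities at least $3/5$.

Under $P_{s^j}$, it follows that $\widehat\nu(\Theta_j)\ge1/5$ with probability at least $1/2$. Changing one observation changes $\log\widehat\nu(\Theta_j)$ by at most $2\beta/n$, so its variance is at most $N$ by the Efron–Stein inequality. A median is within one standard deviation of the mean, and hence
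$$\mathbb E\log\widehat\nu(\Theta_j)\ge-\log5-\sqrt N.$$
By Lemma 5.3, $F_{\Theta_j}(s^j)\ge F_\Theta(s^j)-o(\log d)$, uniformly in $s$ and $j$. Average this and apply Lemmas 5.4 and 5.5 with $\kappa$ fixed. We obtain
$$\log d\le\frac N8\big(1-A(\delta e^\kappa)^2\big)+o(\log d).$$
Thus $b\ge8/(1-A(\delta e^\kappa)^2)$ for every small $\kappa>0$, which contradicts $b<b_-$. $\square$

## References

J. Awan, A. Kenney, M. Reimherr and A. Slavković. Benefits and pitfalls of the exponential mechanism with applications to Hilbert spaces and functional PCA. *ICML*, 2019.

A. Ben-Aroya, O. Regev and R. de Wolf. A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs. *FOCS*, 2008.

A.-L. Boulesteix, A. Bender, J. Lorenzo Bermejo and C. Strobl. Random forest Gini importance favours SNPs with large minor allele frequency. *Brief. Bioinform.* 13, 2012.

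P. Carmona and Y. Hu. Universality in Sherrington–Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 2006.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24, 1981.

J. Foulds, J. Geumlek, M. Welling and K. Chaudhuri. On the theory and practice of privacy-preserving Bayesian data analysis. *UAI*, 2016.

R. Frongillo and I. Kash. Elicitation complexity of statistical properties. *Biometrika* 108, 2021.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

G. Lever, F. Laviolette and J. Shawe-Taylor. Tighter PAC-Bayes bounds through distribution-dependent priors. *Theoret. Comput. Sci.* 473, 2013.

V. Liskevich and M. Perelmuter. Analyticity of submarkovian semigroups. *Proc. Amer. Math. Soc.* 123, 1995.

M. Loog, T. Viering and A. Mey. Minimizers of the empirical risk and risk monotonicity. *NeurIPS*, 2019.

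A. Maurer. Generalization of Hamiltonian algorithms. arXiv:2405.14469, 2024.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

A. Nayak. Optimal lower bounds for quantum automata and random access codes. *FOCS*, 1999.

K. Osband. *Providing Incentives for Better Cost Forecasting*. PhD thesis, UC Berkeley, 1985.

R. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16, 1970.

K. Ramsay, A. Jagannath and S. Chenouri. Differentially private multivariate medians. arXiv:2210.06459, 2024.

K. Ramsay, A. Jagannath and S. Chenouri. An elementary concentration bound for Gibbs measures arising in statistical learning theory. *TMLR*, 2025.

N. Syring and R. Martin. Gibbs posterior concentration rates under sub-exponential type losses. *Bernoulli* 29, 2023.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

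J. Villain, R. Bidaux, J.-P. Carton and R. Conte. Order as an effect of disorder. *J. Physique* 41, 1980.

## A Auxiliary lemmas and remaining proofs

We use the following published results.

**Lemma A.1.**

*(a) (Powers & Størmer, 1970.) Positive semidefinite matrices satisfy $\|\Gamma^{1/2}-\Gamma'^{1/2}\|_F^2\le\|\Gamma-\Gamma'\|_{\rm tr}$.*

*(b) (Tropp, 2012, Theorem 1.3.) Let $H_1,\dots,H_d$ be independent centered symmetric $M\times M$ matrices with $\|H_j\|_{\rm op}\le3$. Then $\Pr(\|\sum_jH_j\|_{\rm op}\ge t)\le2Me^{-t^2/(72d)}$. In particular, $\mathbb E\|\sum_jH_j\|_{\rm op}\le C\sqrt{d\log2M}$.*

*(c) (Kolmogorov; see Ledoux & Talagrand, 1991, Lemma 8.1.) For each $\gamma>0$ there is $C_\gamma$ such that a sum $S$ of $m$ independent fair signs satisfies $\Pr(S\ge t)\ge e^{-(1+\gamma)t^2/2m}$ whenever $C_\gamma\sqrt m\le t\le m/C_\gamma$.*

*(d) (Liskevich & Perelmuter, 1995.) For $2\le q<\infty$, a symmetric Markov semigroup extends to an analytic semigroup of contractions on complex $L^q$ in the sector $|\arg t|<\arcsin(2\sqrt{q-1}/q)$.*

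*Proof of Theorem 3.1.* Since $b>b_+$, we can choose $\delta'\in(0,\delta)$, $\eta\in(0,1)$ and $\Lambda>0$ with
$$4\Lambda(1-\eta-A(\delta'))>\sqrt{1+\delta'},\qquad16\Lambda<b(1-\delta').\tag{A.1}$$
Choose $k$ so that $L:=\log K=\Lambda\log d+O(1)$. Put
$$p_1=\frac{1+\delta'}2,\qquad p_2=\frac{1-\delta'}2,\qquad\lambda_i=\sqrt{\frac{2L}{np_i}},\qquad y=2(1-\eta)\sqrt{Ln}.$$
For large $d$, the second inequality in (A.1) gives $h\ge\lambda_2>\lambda_1$.

Let $j_0=j(\mu)$, and let $\mathcal E_j$ be the event $|\bar X_j-v_j|\le\min\{\delta-\delta',\delta',\eta/2\}$. When all these events hold, $|\bar X_{j_0}|\le\delta'\le|\bar X_j|$ for $j\ne j_0$. The denominator in the first formula of (3.2) is then smallest at $j_0$. If also $Y_{j_0}\ge y$, then $\widehat\nu(J=j)\le1\wedge e^{h(Y_j-y)}\le1\wedge e^{\lambda_1(Y_j-y)}$. The failure probability is therefore at most
$$\sum_j\Pr(\mathcal E_j^c)+\Pr(\mathcal E_{j_0},\,Y_{j_0}<y)+\sum_{j\ne j_0}\mathbb E\Big[1_{\mathcal E_j}\big(1\wedge e^{\lambda_1(Y_j-y)}\big)\Big].\tag{A.2}$$
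By Hoeffding's inequality, the first sum is at most $1/20$ when $n\ge C\log d$. For the other terms, condition on the $X^{(i)}$.

On $\mathcal E_{j_0}$, each cell of coordinate $j_0$ contains $m\ge(1-\eta/2)n/2$ observations. Distinct nonzero vectors are linearly independent over $\mathbb F_2$. Hence the $K$ variables $S_{j_0\sigma}(a)$ are pairwise independent sums of $m$ fair signs.

Apply Lemma A.1(c) with $\gamma=\eta/2$ and $t=(1-\eta/2)\sqrt{2Lm}$. Its hypotheses hold when $d$ and $n/\log d$ are large. The expected number of $a$ with $S_{j_0\sigma}(a)\ge t$ is at least $K^{\eta/2}$. By Chebyshev's inequality, such an $a$ exists except with probability $K^{-\eta/2}$, and then $Y_{j_0\sigma}\ge t\ge y/2$. So the middle term of (A.2) is at most $2K^{-\eta/2}$.

Now let $j\ne j_0$. If a cell contains $m$ observations and $\lambda_1\le\lambda\le h$, then
$$\mathbb Ee^{\lambda Y_{j\sigma}}\le\sum_a\mathbb Ee^{\lambda S_{j\sigma}(a)}\le e^{L+\lambda^2m/2}.$$
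By Jensen's inequality, $\mathbb Ee^{\lambda_1Y_{j\sigma}}\le e^{\lambda_1(L/\lambda+\lambda m/2)}$. Use $\lambda=\lambda_1$ for the larger cell, of size $n_1$, and $\lambda=\lambda_2$ for the smaller cell, of size $n_2=n-n_1$. On $\mathcal E_j$ we have $n_1\ge np_1$. As $\lambda_1<\lambda_2$,
$$\sum_{i=1}^2\Big(\frac L{\lambda_i}+\frac{\lambda_in_i}2\Big)\le\sum_{i=1}^2\Big(\frac L{\lambda_i}+\frac{\lambda_inp_i}2\Big)=2A(\delta')\sqrt{Ln}.$$
The two cells are conditionally independent. Hence the last sum in (A.2) is at most
$$d\exp\Big(-\frac{4L(1-\eta-A(\delta'))}{\sqrt{1+\delta'}}\Big),$$
which tends to zero by (A.1). $\square$

*Proof of Theorem 4.1.* **Lower bound.** Take $\kappa=0$, so that $\mu_{s^j}\in\mathcal P_{\rm ind}$. The operators $T_tf(s)=\int f\,dQ_{e^{-t}s}$ form a symmetric Markov semigroup for the uniform measure on $\{\pm1\}^d$. Let $f_\theta(x)=\mathbb E_U\ell(\theta,(x,U))$ and $t_0=\log(1/\delta)$. By (5.1), $D_s(\theta)=\partial_tT_tf_\theta(s)$ at $t=t_0$.

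The sector in Lemma A.1(d) contains the open disc about $t_0$ of radius $2t_0\sqrt{q-1}/q$. Cauchy's estimate on this disc gives
$$(\mathbb E_s|D_s(\theta)|^q)^{1/q}\le\sqrt q/t_0\qquad(q\ge2).$$
Since $d\nu_s/d\pi\le e^\beta$, the choice $q=\beta\vee2$ yields
$$\mathbb E_s\nu_s(D_s)\le\Big(e^\beta\int\mathbb E_s|D_s|^q\,d\pi\Big)^{1/q}\le\frac{e\sqrt{\beta\vee2}}{t_0}.$$
By Lemmas 5.1 and 5.2, success requires
$$\frac{\beta^2}{2n}+\frac{e\beta\sqrt{\beta\vee2}}{t_0d}\ge\log\frac{2d}3,$$
which proves the lower bound.

**Upper bound for small $n$.** Let $b=2b_+$ and $\beta_0=C_0d^{2/3}(\log d)^{4/3}$, where $C_0$ is chosen below. Suppose that $\sqrt{bn\log d}\le\beta_0$, so that $n\le d^2$ for large $d$. Use (3.1) with $\tau=0$ and $\beta=\sqrt{bn\log d}$, but let $U$ consist of the parities of $k$ disjoint blocks of $\lfloor d/k\rfloor$ coordinates of $X$.

For $a\ne0$ and any $j$, both $|\mathbb E\chi_a(U)|$ and $|\mathbb EX_j\chi_a(U)|$ are at most $\delta^{\lfloor d/k\rfloor-1}$. By Fourier inversion, the law of $(X_j,U)$ is within total variation distance $2^k\delta^{\lfloor d/k\rfloor-1}$ of its law with independent uniform bits.

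The bound (A.2) holds for any joint law of $(X,U)$. Each of its $2d$ terms is the expectation of a $[0,1]$-valued function of $(X_j^{(i)},U^{(i)})_{i\le n}$ for a single $j$. So (A.2) changes by at most $2dn2^k\delta^{\lfloor d/k\rfloor-1}=o(1)$, and the procedure succeeds.

**Upper bound for large $n$.** Suppose that $\sqrt{bn\log d}>\beta_0$, and take $\beta=\beta_0$. Then $e^{\beta^2/2n}\le d^{b/2}$. By Lemma 5.1, it suffices to construct a procedure with $\nu(J\ne j(\mu))\le d^{-b}$.

Let $r=\lceil(d^2\log d)^{1/3}\rceil$ and $m=\lceil d/r\rceil\le r$. Partition $[d]$ into residue classes modulo $r$, and also into consecutive intervals of length $m$, the last possibly shorter. Each partition has at most $r$ blocks of size at most $m$. A residue class and an interval share at most one index. It is therefore enough to find the block containing $j(\mu)$ in each partition.

Fix one partition. Let $T(X)$ be the vector of block sums, and write $\mathbb ET=\delta\theta_0$. The entries of $\theta_0$ are integers in $[-m,m]$. The block containing $j(\mu)$ is the only one whose entry differs in parity from the block size.

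Take the uniform prior on integer vectors $\theta$ with entries in $[-m,m]$. Put
$$H_\theta=\|T-\delta\theta\|^2-d(1-\delta^2),\qquad M=C_1m\sqrt{r\log d},$$
and let $\ell(\theta,X)$ be $1/2+H_\theta/(8M)$ clipped to $[0,1]$. With $\xi=T-\delta\theta_0$ and $u=\delta(\theta_0-\theta)$,
$$H_\theta=H_{\theta_0}+2\langle\xi,u\rangle+\|u\|^2,\qquad\mathbb EH_{\theta_0}=\delta^2 .$$
The entries of $\xi$ are independent, centered and sub-Gaussian with variance proxy $m$. Fix $\theta$. For large $C_1$, the inequalities of Bernstein and Hoeffding show that, outside an event of probability $2d^{-3}$,
$$|H_{\theta_0}|\le M,\qquad|2\langle\xi,u\rangle|\le(\|u\|^2\vee M)/2 .\tag{A.3}$$

If $\|u\|^2\le M$, neither loss is clipped on (A.3), and the loss difference there is $(2\langle\xi,u\rangle+\|u\|^2)/(8M)$. This expression has second moment at most $1$. By Cauchy–Schwarz,
$$R(\theta)-R(\theta_0)=\|u\|^2/(8M)+O(d^{-3/2}).$$
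If $\|u\|^2>M$, the loss difference is at least $1/16$ on (A.3). Since $M\asymp r\le d$, and $\|u\|\ge\delta$ for $\theta\ne\theta_0$, both cases give
$$R(\theta)-R(\theta_0)\ge c\min\{\|\theta-\theta_0\|^2/M,\,1\}.$$

Finally, take the product of the priors for the two partitions and the average of the two losses. Let $J$ be the index decoded from the parities, with $J=1$ if decoding fails. The population Gibbs measure is a product of two measures at inverse temperature $\beta/2$. Thus
$$\nu(J\ne j(\mu))\le2\sum_{x\in\mathbb Z^r\setminus\{0\}}e^{-c\beta\|x\|^2/2M}+2(2m+1)^re^{-c\beta/2}.$$
Since $\beta_0\gtrsim C_0(M+r)\log d$, the right side is at most $d^{-b}$ when $C_0$ is large enough. $\square$
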